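# The Limits of Downward Distortion under Costly Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells quality to a buyer who can learn his valuation, at a cost, after seeing the menu. Mensch, Ravid, and Thereze show that when learning costs are separable in the posterior mean, quality is distorted downward, typically even at the top. We establish two limits to this conclusion. First, in their model with concave marginal production cost, the distortion destroys at most one third of the top type's surplus, whatever the prior and the learning cost. The constant is sharp for quadratic production costs, and no constant below one works for all production costs. Second, we study smooth, strictly convex, uniformly posterior-separable costs on a finite set of at least three states, with slopes that are either continuous up to the boundary of the simplex or infinite on all of it. Every such cost except Shannon entropy admits a prior, valuations, and a production cost under which every optimal menu *overprovides* quality.

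## 1. Introduction

A firm that designs a product line also decides what its customers will find worth learning. Mensch, Ravid, and Thereze (2026, henceforth MRT) show that this changes a basic lesson of screening. To control what the buyer learns, the seller degrades every product, and the best one is usually no exception.

Anyone who wants to use this prediction faces two questions. The first is how large the new distortion can be, since MRT's theorem gives only its sign. The second is whether the sign survives other learning costs. With two states, MRT's assumptions cover the smooth posterior-separable costs of the rational inattention literature. With more states, they exclude both entropy and the squared distance between beliefs.

**The Model.** We keep MRT's timing and payoffs. The seller posts a menu, the buyer chooses a costly signal, and then he chooses an item. For the first question we also keep their learning costs. For the second, costs depend on the whole posterior.

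**Results.** Theorem 1 is a lower bound on the quality sold to the highest realized type. The bound does not involve the learning cost, and it depends on the prior only through the highest possible valuation. If marginal production cost is concave, the top type's trade generates at least two thirds of its efficient surplus. With quadratic production costs, his quality is at least $1-1/\sqrt3\approx42\%$ of the efficient level. Theorem 2 shows that these constants cannot be improved, and that with convex marginal cost almost all of the surplus can be lost.

Theorem 3 classifies the regular posterior-separable costs for which the direction of the distortion is predictable across priors, valuations, and production costs. Regularity means the smoothness and boundary conditions in the abstract. With three or more states, every regular cost other than Shannon entropy can force overprovision. This includes the quadratic cost that, with two states, is MRT's leading example. It also includes Tsallis entropies arbitrarily close to Shannon's. A short argument confirms that Shannon entropy is a true exception.

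**Related Literature.** The closest work is MRT, which builds on Mussa and Rosen (1978) and Mensch (2022). We use their description of implementable outcomes, and their method of perturbing the allocation and the signal. Crémer and Khalil (1992) showed that a threat of learning can distort a contract. Lewis and Sappington (1997) and Szalay (2009) showed that encouraging learning from a restricted family of experiments can steepen incentives.

Bergemann, Heumann, and Morris (2023) give prior-free surplus bounds when information is exogenous. The differential inequality behind Theorem 1 is a one-sided version of a condition from robust pricing, that profit be affine in the type (Kos and Messner, 2015; Carrasco et al., 2019).

The force behind Theorem 3 is Spence's (1975) comparison of marginal and average customers. Caplin, Dean, and Leahy (2022) characterize Shannon costs by invariance to merging payoff-equivalent states. Bloedel, Denti, and Pomatto (2026) characterize them within Csiszár costs by an independence axiom, and they develop the conjugate approach that we use. Those axioms are equalities imposed on the buyer's choices. We start from an inequality on the seller's optimal menu and derive an equality of the kind introduced by Luce (1959).

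## 2. Model

The seller offers a compact menu $M\subseteq[0,\bar q]\times\mathbb R$ containing $(0,0)$. A buyer with valuation $\theta$ gets $\theta q-t$ from the item $(q,t)$, and the seller earns the **margin** $t-\kappa(q)$. The lowest and highest valuations in the support of the prior are $\underline\theta<\bar\theta$. As in MRT, $\kappa:\mathbb R_+\to\mathbb R_+$ is increasing, twice continuously differentiable, and strongly convex, with
$$\kappa(0)=0,\qquad \kappa'(0)<\underline\theta,\qquad \kappa'(\bar q)\ge\bar\theta .$$

The buyer's **type** is his posterior expected valuation. An **outcome** is a menu together with a joint distribution of the buyer's posterior and chosen item. It is **incentive compatible** (IC) if his learning and purchases are optimal. It is **seller optimal** if it maximizes the expected margin among IC outcomes.

Efficiency is judged given the buyer's information. The efficient surplus of type $\theta$ is $S(\theta)=\max_q[\theta q-\kappa(q)]$. An outcome **overprovides** if, with positive probability, a type $\theta$ buys a quality $q>0$ with $\kappa'(q)>\theta$.

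**Mean-separable costs.** In MRT's model the valuation has distribution $F_0$ on $\Theta=[\underline\theta,\bar\theta]$. A distribution $F$ of types is a feasible **signal** if
$$J_F(y):=\int(\theta-y)^+\,(F_0-F)(\mathrm d\theta)$$
is nonnegative on $\Theta$ and vanishes at $\underline\theta$. Its cost is $\int c\,\mathrm dF$, where $c$ is thrice differentiable with a strictly positive, bounded second derivative.

MRT's Theorem 2 states the following. In every seller-optimal outcome, after a change on a null set, each $\theta\in\operatorname{supp}F$ buys a quality with $\kappa'(q)\le\theta$, and equality holds if and only if $\theta=\bar\theta$.

**Posterior-separable costs.** In Section 4 there are $n$ states. Let $\Delta$ be the simplex of beliefs, with relative interior $\Delta^\circ$ and vertices $e_i$. Given a prior $\mu^0\in\Delta^\circ$, the buyer can choose any random posterior $\mu$ with mean $\mu^0$ at cost $\mathbb E[c(\mu)]-c(\mu^0)$. Here $c:\Delta\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and independent of the prior.

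An **economy** consists of a prior, a vector $\theta\in\mathbb R^n_{++}$ of valuations, and a pair $(\kappa,\bar q)$ satisfying the assumptions above. The buyer's type is $\theta\cdot\mu$.

## 3. The Size of the Distortion at the Top

Throughout this section, learning costs are mean separable. Let $h=\max\operatorname{supp}F$ be the top type. If $h<\bar\theta$, this type has a unique best item (see Appendix A.2), whose quality we denote by $q_h$. By MRT's theorem, the top is distorted exactly when $h<\bar\theta$, and then $\kappa'(q_h)<h$.

**Theorem 1.** *Consider a seller-optimal outcome with $h<\bar\theta$ and $\kappa'(q_h)<h$. Let $X$ be exponentially distributed with mean one. Then*
$$h\le\mathbb E\big[\min\{\kappa'(q_h+sX),\bar\theta\}\big],\qquad\text{where}\quad s=\frac{hq_h-\kappa(q_h)}{h-\kappa'(q_h)}.\tag{1}$$

The right side of (1) increases with $q_h$ and tends to $\kappa'(0)$ as $q_h\to0$, so (1) bounds quality from below.

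For intuition, note that the seller can split a few top buyers into a lower and a higher type. If $q_h$ is small, she loses little on the buyers who move down. Optimality then requires that she gain little on those who move up, so margins must rise slowly above $h$. When quality is far below efficient, margins rise slowly only if quality does, and this happens only if further learning is cheap. But then the seller could cheaply induce a few buyers to discover that their valuation is near $\bar\theta$, and sell them an efficient product.

**Corollary 1.** *If, in addition, $\kappa'$ is concave, then $hq_h-\kappa(q_h)\ge\frac23S(h)$. If $\kappa(q)=q^2/2$, then $q_h\ge(1-1/\sqrt3)\,h$.*

To see this, let $q^e$ be the efficient quality for $h$. Jensen's inequality and (1) give $h\le\kappa'(q_h+s)$, so $q^e-q_h\le s$. Because $\kappa'$ lies above its chords, the lost surplus is
$$\int_{q_h}^{q^e}\big(h-\kappa'(z)\big)\,\mathrm dz\le\tfrac12(q^e-q_h)\big(h-\kappa'(q_h)\big)\le\tfrac12\big(hq_h-\kappa(q_h)\big).$$
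With quadratic costs the lost share is $(1-q_h/h)^2$, which gives the second claim.

MRT show that the buyer stays uninformed when learning is expensive enough. In that case every buyer is the top type. With concave marginal cost, the threat of learning therefore destroys at most a third of the gains from uninformed trade.

**Theorem 2.** *Fix $\varepsilon>0$.*

*(i) Let $\kappa(q)=q^2/2$. There are a binary prior and a mean-separable cost for which every seller-optimal outcome has $h<\bar\theta$ and $q_h\le(1-1/\sqrt3+\varepsilon)\,h$.*

*(ii) There are a production cost with convex $\kappa'$, a binary prior, and a mean-separable cost for which every seller-optimal outcome has $h<\bar\theta$ and $hq_h-\kappa(q_h)\le\varepsilon S(h)$.*

**Example. (The worst case for quadratic production.)** Take $q_*$ slightly above $1-1/\sqrt3$, and then $\beta$ slightly above one. The valuation is either $q_*$ or very large, and its mean is one. The learning cost is
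$$c_*(\theta)=q_*(\theta-1)^++\tfrac\beta2\big((\theta-1)^+\big)^2 .$$
The kink lets the seller charge an uninformed buyer his full valuation for the first $q_*$ units of quality. Further units would trigger learning unless they were priced at the low valuation. The quadratic term makes it just unprofitable to induce learning, so the seller offers $q_*$ alone. Part (i) follows by smoothing $c_*$. ∎

## 4. The Direction of the Distortion

We now turn to posterior-separable costs. Derivatives are taken within the affine hull of $\Delta$.

**Definition.** The cost $c$ is **regular** if one of the following holds.

- **(B)** It is finite, strictly convex, and continuously differentiable on all of $\Delta$.
- **(U)** On $\Delta^\circ$ it is finite and twice continuously differentiable with a positive definite Hessian, and $\|\nabla c(\mu)\|\to\infty$ as $\mu$ approaches the boundary.

It is a **Shannon cost** if it equals $\gamma\sum_i\mu_i\log\mu_i$ plus an affine function, for some $\gamma>0$.

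Shannon costs satisfy (U). The Tsallis cost $\sum_i\mu_i^r/(r-1)$ satisfies (U) for $0<r<1$ and (B) for $r>1$. The case $r=2$ is the quadratic cost.

**Theorem 3.** *Let $n\ge3$ and let $c$ be regular.*

*(i) If $c$ is not a Shannon cost, there is an economy in which every seller-optimal outcome overprovides.*

*(ii) If $c$ is a Shannon cost, then in every economy every seller-optimal outcome has $\kappa'(q)<\theta\cdot\mu$ almost surely.*

Seller-optimal outcomes exist in every economy (Appendix A.4). There is no conflict with MRT's theorem: with three or more states, a mean-separable cost is constant along belief changes that preserve the mean, so it is not regular.

For the idea behind part (i), consider a single product, one low state, and two high states with nearly equal valuations. The seller chooses quality for the customers whom a price cut would attract. Efficiency depends on the average purchaser. Suppose the two high states appear in different proportions in these two groups, and give the slightly higher valuation to the state that is overrepresented at the margin. Marginal customers then value quality more than average ones do, and the seller supplies too much of it. To rule this out, making one state more or less attractive must leave the relative odds of the others unchanged. This is Luce's property, applied to states.

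The proof must also ensure that the offending product is globally optimal among all menus. Under (B), we achieve this by making the low state unprofitable to serve. Under (U), we choose a production cost that makes trade barely profitable, and only near one quality. If overprovision never occurs, we then obtain a geometric restriction: as the stakes of a decision grow, the posterior moves monotonically away from the prior, in the norm given by the Hessian of $c$ at the prior. We show that only Shannon costs have this property.

## 5. Concluding Remarks

**Other types.** Theorem 1 concerns the top type. Lower types can be excluded altogether, so no positive bound holds type by type. We prove sharpness only for quadratic production costs.

**The scope of Theorem 3.** Part (i) chooses the prior, the valuations, and the production cost as functions of $c$, and the resulting overprovision may be small. If $c$ is symmetric, the states can be relabeled so that valuations follow any prescribed order. The theorem does not classify asymmetric costs when that order is fixed in advance. Nor does it cover costs whose slope is infinite on only part of the boundary.

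## References

Bergemann, D., T. Heumann, and S. Morris (2023). "The Optimality of Constant Mark-Up Pricing." CEPR Discussion Paper 17897.

Bloedel, A., T. Denti, and L. Pomatto (2026). "Modeling Information Acquisition: Divergences, Duality, and Discrete Choice." arXiv:2510.03482.

Caplin, A., M. Dean, and J. Leahy (2022). "Rationally Inattentive Behavior: Characterizing and Generalizing Shannon Entropy." *Journal of Political Economy* 130.

Carrasco, V., V. Farinha Luz, P. Monteiro, and H. Moreira (2019). "Robust Mechanisms: The Curvature Case." *Economic Theory* 68.

Crémer, J., and F. Khalil (1992). "Gathering Information before Signing a Contract." *American Economic Review* 82.

Dizdar, D., and E. Kováč (2020). "A Simple Proof of Strong Duality in the Linear Persuasion Problem." *Games and Economic Behavior* 122.

Dworczak, P., and G. Martini (2019). "The Simple Economics of Optimal Persuasion." *Journal of Political Economy* 127.

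Kos, N., and M. Messner (2015). "Selling to the Mean." IGIER Working Paper 551.

Lewis, T., and D. Sappington (1997). "Information Management in Incentive Problems." *Journal of Political Economy* 105.

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.

Matějka, F., and A. McKay (2015). "Rational Inattention to Discrete Choices." *American Economic Review* 105.

Mensch, J. (2022). "Screening Inattentive Buyers." *American Economic Review* 112.

Mensch, J., D. Ravid, and J. Thereze (2026). "Monopoly, Quality, and Costly Information." arXiv:2202.09985, first posted 2022.

Mussa, M., and S. Rosen (1978). "Monopoly and Product Quality." *Journal of Economic Theory* 18.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Spence, A. M. (1975). "Monopoly, Quality, and Regulation." *Bell Journal of Economics* 6.

Szalay, D. (2009). "Contracts with Endogenous Information." *Games and Economic Behavior* 65.

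## A. Proofs Appendix

We write $\delta_y$ for the point mass at $y$.

### A.1. Implementation with Mean-Separable Costs

Given a menu, let $V(\theta)=\max_{(q,t)\in M}(\theta q-t)$.

**Lemma 1** (Dworczak and Martini, 2019; Dizdar and Kováč, 2020). *Let $c$ be Lipschitz. A signal $F$ maximizes $\int(V-c)\,\mathrm dF$ if and only if there is a continuous convex $P\ge V-c$, with equality on $\operatorname{supp}F$, such that $\int P\,\mathrm dF=\int P\,\mathrm dF_0$. Such a $P$ is affine on every interval where $J_F>0$.*

Say that an item $(z,t)$ **supports** a function $U$ at $y$ if $\theta z-t\le U(\theta)$ on $\Theta$, with equality at $y$. By Lemma 1, a distribution of types and items with signal $F$ is IC for some menu if and only if some continuous convex $P$ satisfies
$$U:=P+c\ge0,\qquad\int P\,\mathrm dF=\int P\,\mathrm dF_0,\qquad\text{a.s. the item supports }U\text{ at the type.}\tag{2}$$
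For sufficiency, take the menu consisting of $(0,0)$ and the closure of the set of supporting items used. Condition (2) is a form of MRT's reduction to cost-compensating allocations.

### A.2. Proof of Theorem 1

Take $P$ from Lemma 1, and let $U=P+c$, which is strictly convex. The function $J_F$ is positive on $[h,\bar\theta)$. Let $a<h$ be its largest zero below $\bar\theta$. Then $P$ is affine on $[a,\bar\theta]$, and $Q:=U'$ is continuous and strictly increasing there, with one-sided derivatives at the endpoints.

Any best item for $h$ supports $U$ at $h$. It is therefore unique, with $q_h=Q(h)$. Almost every quality sold is at most $q_h$, and $q_h<\bar q$. Let
$$x=\min\{y\in[a,h]:Q(y)\ge0\}.$$

**Step 1: $x\le\kappa'(q_h)$.** Suppose first that $x=a$. For small $\alpha>0$, add $\alpha(\theta-a)^+$ to $P$, and replace the item $(z,t)$ of each type above $a$ with $(z+\alpha,t+\alpha a)$. Since $J_F(a)=0$, this preserves (2). Types above $a$ have positive probability. If $a>\kappa'(q_h)$, all their margins rise, which contradicts optimality.

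Suppose instead that $x>a$. Then $Q(x)=0$, so $x$ minimizes $U$. Fix $x'\in(a,x)$. On $[\underline\theta,x']$ we have $U\ge U(x')>0$, so $U+\alpha(\theta-x')\ge0$ on $\Theta$ for small $\alpha$. Add $\alpha(\theta-x')$ to $P$, and replace every type's item with $(z+\alpha,t+\alpha x')$. This preserves (2), so $x'\le\kappa'(q_h)$. Now let $x'\uparrow x$.

In particular $x<h$, so $q_h>0$ and $s>0$.

**Step 2: splitting the top type.** Let $T(z)=\max_{\theta\in\Theta}[\theta z-U(\theta)]$, with unique maximizer $y(z)$. The function $y$ is continuous, $T'=y$, and $(z,T(z))$ supports $U$ at $y(z)$. Write $\pi=T-\kappa$, and define $\bar z\le\bar q$ by $\kappa'(\bar z)=\bar\theta$.

Take $Q(x)<z_1<q_h<z_2\le\bar z$ and set $y_i=y(z_i)$, so that $x<y_1<h<y_2$. We claim that
$$\frac{\pi(z_2)-\pi(q_h)}{y_2-h}\le\frac{\pi(q_h)-\pi(z_1)}{h-y_1}.\tag{3}$$

Let $N=(h',h]$ with $y_1<h'<h$. Let $F_N$ be $F$ conditioned on $N$, with mean type $h_N$ and mean margin $\pi_N$. For small $\rho>0$, define a distribution $\tau$ and a number $\lambda\ge0$ as follows.

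- If $y_2<\bar\theta$, let $\tau=\delta_{y_2}$ and $\lambda=0$.
- If $y_2=\bar\theta$, let $\rho\tau$ be the top mass $\rho$ of $F_0$, splitting an atom if necessary, and let $\lambda=z_2-Q(\bar\theta)$.

In both cases the support of $\tau$ shrinks to $y_2$ as $\rho\to0$, so $b:=\min\operatorname{supp}\tau$ exceeds $h$ for small $\rho$. Define
$$G=F+\rho\tau+\rho'\delta_{y_1}-(\rho+\rho')F_N,$$
where $\rho'$ is chosen to preserve the mean. Then $\rho'/\rho\to(y_2-h_N)/(h_N-y_1)$.

For small $\rho$, the distribution $G$ is a signal. Indeed, $J_G=J_F$ below $y_1$. On $[y_1,h]$, $J_F$ is bounded away from zero and $J_G-J_F=O(\rho)$. If $y_2<\bar\theta$, the same argument covers $[h,y_2]$, and $J_G=J_F$ above $y_2$. If $y_2=\bar\theta$, then for $y\ge h$,
$$J_G(y)=\int(\theta-y)^+\,(F_0-\rho\tau)(\mathrm d\theta)\ge0,$$
with equality at $y=b$.

Let $\tilde P=P+\lambda(\theta-b)^+$. Since $P$ is affine on $[a,\bar\theta]$ and $\lambda J_G(b)=0$, we have $\int\tilde P\,\mathrm dG=\int\tilde P\,\mathrm dF_0$. Give the new mass at $y_1$ the item $(z_1,T(z_1))$. Give each $y\in\operatorname{supp}\tau$ the item of quality $Q(y)+\lambda\le z_2$ that supports $\tilde P+c$ at $y$. Leave the remaining items unchanged. This outcome satisfies (2).

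As $\rho\to0$, the margins on $\operatorname{supp}\tau$ converge to $\pi(z_2)$. Dividing the change in profit by $\rho$ and using optimality gives
$$\pi(z_2)-\pi_N+\frac{y_2-h_N}{h_N-y_1}\big(\pi(z_1)-\pi_N\big)\le0 .$$
Letting $h'\uparrow h$ proves (3).

**Step 3: integration.** We have
$$\pi(q_h)-\pi(z_1)=\int_{z_1}^{q_h}\big(y(z)-\kappa'(z)\big)\mathrm dz\le\int_0^{q_h}\big(h-\kappa'(z)\big)\mathrm dz=hq_h-\kappa(q_h).$$
As $z_1\downarrow Q(x)$, we have $y_1\downarrow x\le\kappa'(q_h)$. Hence (3) implies that $f:=\pi-\pi(q_h)$ satisfies
$$f(z)\le s\,\big(y(z)-h\big)\qquad\text{on }[q_h,\bar z].$$
Let $w(z)=e^{-(z-q_h)/s}$. Since $f'=y-\kappa'$,
$$(wf)'=w\,(f'-f/s)\ge w\,(h-\kappa').$$
Integrate, and use $f(q_h)=0$ and $f(\bar z)\le s(\bar\theta-h)$. This gives
$$0\le\frac1s\int_{q_h}^{\bar z}w(z)\big(\kappa'(z)-h\big)\mathrm dz+w(\bar z)(\bar\theta-h)=\mathbb E\big[\min\{\kappa'(q_h+sX),\bar\theta\}\big]-h .\qquad∎$$

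### A.3. Proof of Theorem 2

Both constructions have a target quality $q_*$, a low valuation $\underline\theta=\kappa'(q_*)<1$, and a prior on $\{\underline\theta,\bar\theta\}$ with mean one. Write $D=1-\underline\theta$ and $\pi_*=q_*-\kappa(q_*)$. We begin with a continuous cost $c_*$ that vanishes for $\theta\le1$, has right derivative $q_*$ at $1$, and has the second derivative given below for $y>1$.

- For part (i), let $\kappa(z)=z^2/2$, $\bar q=\bar\theta$, and $q_*=1-D$ with $D\in(1/2,1/\sqrt3)$. Let $c_*''=\beta$, where $\beta>1$ and $(2\beta+1)D^2<1$. Note that $\pi_*=(1-D^2)/2>\beta D^2$.
- For part (ii), let $\kappa(z)=z^2/4+\bar\theta\,((z-1)^+)^3$, $\bar q=2$, and $q_*\in(0,1)$. Let $c_*''(y)=\dfrac{q_*(1+1/y)}{4(y-\underline\theta)}$.

In each case, take $\bar\theta$ so large that $c_*'(\bar\theta)>\bar q$.

With a binary prior, every distribution on $\Theta$ with mean one is a signal. Also, $P$ in (2) can be taken affine, by replacing it with its chord.

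**Step 1: the kinked problem.** Consider an outcome satisfying (2) with
$$U(\theta)=u_0+p(\theta-\underline\theta)+c_*(\theta),\qquad u_0\ge0 .$$
We show that its profit is at most $\pi_*$. Equality requires that $p=u_0=0$ and that the buyer almost surely has type $1$ and buys $(q_*,q_*)$.

If $p<0$, no nonnegative quality supports $U$ below $1$. The type is then $1$ almost surely, and each quality sold satisfies $z\le q_*+p$. Its margin is at most $z-\kappa(z)<\pi_*$.

Now let $p\ge0$. Define $\Lambda(z)=\kappa(z)-\kappa(q_*)-\underline\theta(z-q_*)$, which is positive except at $q_*$. An item of quality $z$ that supports $U$ at $\theta$ has margin $\pi_*-u_0+E$, where
$$E=(\theta-\underline\theta)(z-p)-c_*(\theta)-q_*D-\Lambda(z).$$
No feasible quality supports $U$ at $\bar\theta$, so there are three cases:
$$E=\begin{cases}-q_*D-\Lambda(z),&\theta<1,\ \ z\le p,\\-D(q_*+p-z)-\Lambda(z),&\theta=1,\ \ z\le q_*+p,\\\int_1^\theta(y-\underline\theta)c_*''(y)\,\mathrm dy-\Lambda(z),&\theta>1,\ \ z=p+c_*'(\theta).\end{cases}$$
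At $\theta=1$ we have $E\le0$, with equality only if $z=q_*$ and $p=0$. The mean type is one, so it suffices to find $\sigma_p$ such that
$$E<\sigma_p(\theta-1)\qquad\text{whenever }\theta\ne1.\tag{4}$$

In construction (i), take $\sigma_p=\beta(D-p)^+$. For $\theta>1$,
$$E=\beta(D-p)(\theta-1)-\tfrac12\beta(\beta-1)(\theta-1)^2-\tfrac12p^2,$$
which gives (4). For $\theta<1$, we have $-E>0$, and since $q_*<D$,
$$-E\ge q_*D+\tfrac12q_*^2-q_*p=\pi_*-q_*p>\beta D(D-p).$$
Thus $-E>\sigma_pD\ge\sigma_p(1-\theta)$.

In construction (ii), take $\sigma_p=q_*/2$. For $\theta>1$, we have $E\le\frac{q_*}4(\theta-1+\log\theta)<\sigma_p(\theta-1)$. For $\theta<1$, we have $-E\ge q_*D>\sigma_p(1-\theta)$.

In both constructions $\sigma_0=Dc_*''(1+)$. This is the limiting slope, as $\theta\downarrow1$, of the margin on the item that supports $c_*$ at $\theta$.

**Step 2: smoothing.** Mollify $c_*$ and add $(\theta-1)^2/k$ to obtain smooth costs $c_k$, with positive bounded second derivatives, such that $d_k:=\max_\Theta|c_k-c_*|\to0$. For each $k$, take any seller-optimal outcome, with affine $P_k$ and profit $\Pi_k$.

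Suppose the seller offers only the product $(q_*,q_*-\alpha)$, for small $\alpha>0$. Buying without learning gives the buyer at least $\alpha-d_k$. Since $c_*(\theta)\ge q_*(\theta-1)^+$, a strategy that buys with probability $r$ gives at most $\alpha r+d_k$. So he buys with probability at least $1-2d_k/\alpha$. It follows that $\liminf\Pi_k\ge\pi_*$.

The functions $P_k$ are uniformly bounded: $P_k\ge-c_k$, and the buyer's payoff $P_k(1)$ is bounded above, with $1$ interior to $\Theta$. Any limit point of $P_k$ and of the outcome distributions satisfies (2) for $c_*$ and yields profit at least $\pi_*$. By Step 1, $P_k\to0$, and the distributions converge to the point mass at type $1$ and item $(q_*,q_*)$.

**Step 3: the top type.** We show that the top types $h_k$ converge to $1$. Otherwise, along a subsequence, $h_k\to h>1$, and items sold at $h_k$ converge to an item that supports $c_*$ at $h$. By (4), its margin $\hat\pi$ is below $\pi_*+\sigma_0(h-1)$.

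Hence, for $y$ slightly above $1$, the margin on the item supporting $c_*$ at $y$ lies strictly above the chord from $(1,\pi_*)$ to $(h,\hat\pi)$. The items supporting $P_k+c_k$ at $y$ converge to this item. For large $k$, take a little mass near type $1$ and item $(q_*,q_*)$, and a little mass near $h_k$ and its item, and pool them into type $y$. This preserves (2) and raises profit, a contradiction.

So $h_k\to1$. Convexity and uniform convergence then give $\limsup q_{h_k}\le c_*'(1+)=q_*$. For part (i), take $D$ close to $1/\sqrt3$ and $k$ large. For part (ii), note that $S(h_k)\ge1-\kappa(1)=3/4$, and take $q_*$ small and $k$ large. ∎

### A.4. Implementation with Posterior-Separable Costs

Let $c$ be regular, and define
$$W(u)=\max_{\mu\in\Delta}\,[u\cdot\mu-c(\mu)],\qquad u\in\mathbb R^n .$$
The maximizer $m(u)$ is unique and continuous, and $m=\nabla W$. Call an economy **relaxed** if it need not satisfy $\kappa'(0)<\underline\theta$. Lemmas 2 and 4 below apply to relaxed economies as well. The first is the Lagrangian lemma of Caplin, Dean, and Leahy (2022).

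**Lemma 2.** *A strategy is optimal for the buyer facing $M$ if and only if some $u$ satisfies $W(u+q\theta)\le t$ for all $(q,t)\in M$, and almost surely $t=W(u+q\theta)$ and $\mu=m(u+q\theta)$.*

*Proof.* The supremum of $\mathbb E[q\theta\cdot\mu-t-c(\mu)]$ is a finite concave function of the prior on $\Delta^\circ$. Let $\mu\mapsto-u\cdot\mu$ support it from above at $\mu^0$. Not learning is always feasible, so $W(u+q\theta)\le t$ on $M$. Given any $u$ with this property, each strategy earns at most $-u\cdot\mu^0$, with equality exactly under the stated conditions. ∎

Since $(0,0)\in M$, we have $W(u)\le0$. If $W(u)<0$, adding a constant to $u$ raises all prices and leaves posteriors unchanged. Seller-optimal outcomes therefore correspond to the solutions of
$$\max_{u,\nu}\int\big[W(u+q\theta)-\kappa(q)\big]\nu(\mathrm dq)\quad\text{s.t.}\quad W(u)=0,\quad\int m(u+q\theta)\,\nu(\mathrm dq)=\mu^0,\tag{5}$$
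where $\nu$ is a distribution on $[0,\bar q]$.

Every feasible $u$ satisfies $u\cdot\mu\le c(\mu)$ on $\Delta^\circ$ and $u\cdot\mu^0\ge\min c-\bar q\bar\theta$. As $\mu^0$ is interior, the feasible set is compact, and a solution exists.

**Lemma 3.** *If every seller-optimal outcome overprovides in some relaxed economy, the same is true in some economy.*

*Proof.* Define $\kappa_k$ by $\kappa_k(0)=0$ and $\kappa_k'(q)=\kappa'(q)-\kappa'(0)((1-kq)^+)^2$. Each $\kappa_k$ satisfies all our assumptions. Moreover, $\kappa_k\to\kappa$ uniformly, and $\kappa_k'=\kappa'$ on $[1/k,\infty)$.

Suppose each $\kappa_k$ admits a solution $(u_k,\nu_k)$ of (5) that does not overprovide. A limit point $(u,\nu)$ solves (5) for $\kappa$. Each $q>0$ in $\operatorname{supp}\nu$ is a limit of points in $\operatorname{supp}\nu_k$, so $\kappa'(q)\le\theta\cdot m(u+q\theta)$. This contradicts the hypothesis. ∎

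### A.5. Proof of Theorem 3(i) under (B)

Let $c_i(\mu)=c(\mu)+\nabla c(\mu)\cdot(e_i-\mu)$. Describe an item by its quality $q$ and its utility in state 3, $v=\theta_3q-t$. The conditions $t=W(u+q\theta)$ and $\mu=m(u+q\theta)$ are equivalent to the first-order conditions
$$v-q(\theta_3-\theta_i)+u_i\le c_i(\mu)\quad\text{for all }i,\text{ with equality if }\mu_i>0.\tag{6}$$

**Step 1: the economies.** Exchanging the labels 1 and 3 if needed, assume $c_2(e_1)\ge c_2(e_3)$. Let $\sigma=\frac12[c_3(e_3)-c_3(e_1)]$, which is positive by strict convexity. By continuity, there is $\epsilon\in(0,1/n)$ such that
$$c_2(x)-c_2(\mu)+c_3(\mu)-c_3(x)>\sigma\quad\text{whenever }x_1\ge1-n\epsilon\text{ and }\mu_3\ge1-2\epsilon.\tag{7}$$
Let the prior put mass $\epsilon$ on state 3, mass $\epsilon^2$ on each state other than 1 and 3, and the remainder on state 1.

Set $B=1+2\max_{i,\mu}|c_i(\mu)|$ and $g(q)=2B(2q-q^2)$. For large $K$, consider the relaxed economy with
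$$\theta_3=K,\qquad\theta_2=K-\sigma,\qquad\theta_i=1\text{ otherwise},\qquad\kappa(q)=Kq-g(q),\qquad\bar q=2 .$$
The margin on an item is $g(q)-v$. Chosen items have $v\ge0$, so their margins are at most $2B$.

The seller can earn at least $\epsilon B$ by offering the single product with $q=1$ and $v=B$. Indeed, Lemma 2 gives $B+u_3\le c_3(e_3)$. A refusal in state 3, at a posterior $x$, would require $u_3=c_3(x)$, which contradicts the choice of $B$. Hence every optimal outcome sells a positive quality with probability at least $\epsilon/2$.

**Step 2: a limit.** Suppose that, along a sequence $K\to\infty$, some solution of (5) does not overprovide. Let $x=m(u)$, which satisfies (6) with $q=v=0$. Let $\zeta$ be the measure of $(\mu,q,v)$ restricted to $q>0$. The absence of overprovision means that $\zeta$-almost everywhere
$$g'(q)\ge\sigma\mu_2+(K-1)(1-\mu_2-\mu_3).$$

The vectors $u$ are bounded uniformly in $K$, because $u_i\le c_i(x)$ and $-u\cdot\mu^0\le\mathbb E[v]-\min c\le2B-\min c$. By (6) for $i=3$, the values of $v$ are bounded too. Pass to a limit point, still denoted $(u,x,\zeta)$.

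In the limit, $x$ satisfies (6) with $q=v=0$. The measure $\zeta$ has mass at least $\epsilon/2$, and with the remaining mass placed at $x$, posteriors average to $\mu^0$. On $\operatorname{supp}\zeta$, condition (6) holds for $i=2,3$, and
$$\mu_2+\mu_3=1,\qquad g'(q)\ge\sigma\mu_2,\qquad q\le1 .$$
The optimal profits converge to $\int(g(q)-v)\,\mathrm d\zeta$.

State 1 appears only in $x$, so $x_1\ge\mu^0_1\ge1-n\epsilon$. Since $\int\mu_2\,\mathrm d\zeta\le\epsilon^2$, some point of $\operatorname{supp}\zeta$ has $\mu_3\ge1-2\epsilon$. At that point $v=c_3(\mu)-u_3\ge c_3(\mu)-c_3(x)$. Then (6) and (7) give
$$u_2\le c_2(\mu)+\sigma-v<c_2(x).$$
It follows that $x_2=0$. Therefore $\int\mu_2\,\mathrm d\zeta=\epsilon^2$, and $\int g'(q)\,\mathrm d\zeta\ge\sigma\epsilon^2>0$.

**Step 3: an improvement.** Raise every quality in $\zeta$ by a small $\alpha>0$, keep $v$ and $\mu$ fixed, and raise $u_2$ by $\sigma\alpha$. On $\operatorname{supp}\zeta$, condition (6) is unchanged for $i=2,3$. For the other states it holds once $K$ is large, because all these qualities are at least $\alpha$. At $x$ it holds because $u_2+\sigma\alpha<c_2(x)$.

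This outcome is therefore IC for all large $K$. Its profit $\int(g(q+\alpha)-v)\,\mathrm d\zeta$ does not depend on $K$ and exceeds the limit of the optimal profits, a contradiction. So for large $K$ every optimal outcome overprovides, and Lemma 3 applies. ∎

### A.6. Proof of Theorem 3(i) under (U)

We use standard consequences of Legendre duality (Rockafellar, 1970, Theorem 26.5) and the inverse function theorem. The map $m$ is continuously differentiable and has image $\Delta^\circ$. We have $m(u)=m(u')$ exactly when $u-u'$ is a constant vector. The matrix $H(u)=\nabla^2W(u)$ is positive semidefinite, and its kernel consists of the constant vectors. We write $H(u)^{-1}$ for its inverse on the vectors whose coordinates sum to zero.

**Lemma 4.** *Let $(u,\nu)$ solve (5). Set $\bar H=\int H(u+q\theta)\,\nu(\mathrm dq)$ and $\eta=\bar H^{-1}(\mu^0-m(u))$. For each $r>0$ in $\operatorname{supp}\nu$,*
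$$\theta\cdot m(u+r\theta)-\kappa'(r)\ge\eta\cdot H(u+r\theta)\,\theta,\tag{8}$$
*with equality if $r<\bar q$.*

*Proof.* Let $\Pi$ be the optimal profit, and fix any $r\in[0,\bar q]$. Replace $\nu$ with $(1-\alpha)\nu+\alpha\delta_r$. By the implicit function theorem, the constraints in (5) can be maintained along a differentiable path $u_\alpha$ starting at $u$. Its derivative at zero satisfies $\bar H\dot u=\mu^0-m(u+r\theta)$ and $m(u)\cdot\dot u=0$. Hence $\mu^0\cdot\dot u=\eta\cdot\bar H\dot u$, and the derivative of profit is
$$\phi(r)=W(u+r\theta)-\kappa(r)-\Pi-\eta\cdot\big(m(u+r\theta)-\mu^0\big).$$
Optimality gives $\phi\le0$, while $\int\phi\,\mathrm d\nu=0$. So every point of $\operatorname{supp}\nu$ maximizes $\phi$, and (8) is the first-order condition. ∎

The next lemma turns a local property of $c$ into a statement about globally optimal menus.

**Lemma 5.** *Suppose that for some $u^0,\theta\in\mathbb R^n$,*
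$$\big(m(u^0+\theta)-m(u^0)\big)\cdot H(u^0)^{-1}H(u^0+\theta)\,\theta<0.\tag{9}$$
*Then every seller-optimal outcome overprovides in some relaxed economy.*

*Proof.* Adding constants, we may assume $W(u^0)=0$ and $\theta\in\mathbb R^n_{++}$. Let the prior be $\mu^0=m(u^0)$, and let $T(q)=W(u^0+q\theta)$. By (9), $\theta$ is not constant, so $T''>0$. Fix $\beta>0$ with $4\beta<\min_{[0,1]}T''$. For $\epsilon\in(0,\beta)$, define
$$\kappa_\epsilon(q)=T(q)+\beta q(q-1)^2-\epsilon q .$$
This function is increasing and strongly convex, and it vanishes at zero. Choose $\bar q>1$ such that $\kappa_\epsilon'(\bar q)\ge\bar\theta$ for all these $\epsilon$. Let $(u_\epsilon,\nu_\epsilon)$ be any solution of (5), with profit $\Pi_\epsilon$.

Starting from the feasible pair $(u^0,\delta_0)$, the perturbation in Lemma 4 with $r=1$ raises profit at rate $\epsilon$. So $\Pi_\epsilon>0$. Convexity of $W$ gives
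$$W(u_\epsilon+q\theta)\le T(q)-(u^0-u_\epsilon)\cdot m(u_\epsilon+q\theta).$$
Integrating,
$$0<\Pi_\epsilon\le\int q\big[\epsilon-\beta(q-1)^2\big]\nu_\epsilon(\mathrm dq)-(u^0-u_\epsilon)\cdot\mu^0.\tag{10}$$

For any $u$ with $W(u)=0$, the quantity $(u^0-u)\cdot\mu^0=c(\mu^0)-u\cdot\mu^0$ is nonnegative, and it vanishes only at $u=u^0$. By (10) and compactness, $u_\epsilon\to u^0$ as $\epsilon\to0$. Every limit point $\nu$ of $\nu_\epsilon$ then satisfies $\int T'\,\mathrm d\nu=\theta\cdot\mu^0=T'(0)$. Hence $\nu_\epsilon\to\delta_0$ and $\bar H_\epsilon\to H(u^0)$.

Let $\rho_\epsilon=\int q\,\mathrm d\nu_\epsilon>0$, and define the distribution $\hat\nu_\epsilon(\mathrm dq)=q\,\nu_\epsilon(\mathrm dq)/\rho_\epsilon$. By (10), $\int(q-1)^2\,\mathrm d\hat\nu_\epsilon<\epsilon/\beta$, so $\hat\nu_\epsilon\to\delta_1$. Therefore
$$\frac{\mu^0-m(u_\epsilon)}{\rho_\epsilon}=\int\frac{m(u_\epsilon+q\theta)-m(u_\epsilon)}q\,\hat\nu_\epsilon(\mathrm dq)\longrightarrow m(u^0+\theta)-m(u^0),$$
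since the integrand extends continuously to $q=0$, jointly in $u_\epsilon$ and $q$.

Pick $r_\epsilon\in\operatorname{supp}\nu_\epsilon$ with $r_\epsilon\to1$. By Lemma 4,
$$\frac{\theta\cdot m(u_\epsilon+r_\epsilon\theta)-\kappa_\epsilon'(r_\epsilon)}{\rho_\epsilon}$$
converges to the left side of (9). For small $\epsilon$, qualities near $r_\epsilon$ are thus overprovided, and they have positive probability. The solutions were chosen arbitrarily, so this holds for all solutions once $\epsilon$ is small. ∎

Given Lemmas 3 and 5, the following lemma completes the proof of part (i).

**Lemma 6.** *If $n\ge3$ and (9) never holds, then $c$ is a Shannon cost.*

*Proof.* For $x=m(u)$, define a norm on vectors summing to zero by $\|z\|_x^2=z\cdot H(u)^{-1}z$. The failure of (9) at every pair $(u,q\theta)$ says that, for all $u$ and $\theta$,
$$q\mapsto\|m(u+q\theta)-x\|_x\ \text{ is nondecreasing on }[0,\infty).\tag{11}$$

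We also use the following observation. If $q_k\to\infty$, $\theta^k\to\theta$, and $m(u+q_k\theta^k)\to z$, then $z$ is supported on the states where $\theta$ is largest. To see this, compare the maximizer with any $\mu\in\Delta^\circ$ in the definition of $W$, and divide by $q_k$. Since $c$ is bounded below, the limit gives $\theta\cdot z\ge\theta\cdot\mu$.

**Step 1.** Let $\Delta_i=\{\mu\in\Delta:\mu_i=0\}$. We show that, as $q\to\infty$, $m(u-qe_i)$ converges to the point of $\Delta_i$ nearest to $x$ in the norm $\|\cdot\|_x$.

Take $z$ in the relative interior of $\Delta_i$, and points $z^k\in\Delta^\circ$ converging to $z$. Write $z^k=m(u+q_k\theta^k)$, where $q_k\ge0$, the largest coordinate of $\theta^k$ is $0$, and the smallest is $-1$. Since $z\notin\Delta^\circ$, we have $q_k\to\infty$. The observation then forces $\theta^k\to-e_i$.

For fixed $q$ and large $k$, (11) gives $\|m(u+q\theta^k)-x\|_x\le\|z^k-x\|_x$. Hence
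$$\|m(u-qe_i)-x\|_x\le\|z-x\|_x ,$$
and by continuity this holds for all $z\in\Delta_i$. By the observation, every limit point of $m(u-qe_i)$ lies in $\Delta_i$. It must therefore be the unique nearest point.

**Step 2.** Let $A_i$ be the affine hull of $\Delta_i$. Writing $H=H(u)$, the point of $A_i$ nearest to $x$ is
$$y^i(x)=x-\frac{x_i}{H_{ii}}He_i .$$
Let $O_i$ be the open set of $x\in\Delta^\circ$ for which $y^i(x)$ lies in the relative interior of $\Delta_i$.

Take $x\in O_i$, and put $y=y^i(x)$ and $x(r)=m(u+re_i)$. The limit in Step 1 is the same for all points of this curve. So $y$ is the point of $\Delta_i$ nearest to $x(r)$ in $\|\cdot\|_{x(r)}$, for every $r$. As $y$ is relatively interior, $y=y^i(x(r))$.

Consequently $x'(r)=H(u+re_i)e_i$ is always a multiple of $x(r)-y$, and the curve lies on a line through $y$. By the observation, $x(r)\to e_i$ as $r\to\infty$. So $y$, $x$, and $e_i$ are collinear, which means that
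$$y^i(x)=\frac{x-x_ie_i}{1-x_i}.\tag{12}$$

Conversely, (12) implies $x\in O_i$. Thus $O_i$ is also closed in $\Delta^\circ$, and so it is either empty or all of $\Delta^\circ$. Let $I=\{i:O_i=\Delta^\circ\}$. For $i\in I$, equation (12) gives
$$He_i=a_i\,(e_i-x)\qquad\text{for some }a_i=a_i(u)>0.\tag{13}$$

**Step 3.** We show that $I$ contains every state. Suppose it does not. Fix $x$, choose $j\notin I$ for which $A_j$ is nearest to $x$, and let $y=y^j(x)$.

For $i\in I$, (13) and symmetry give $H_{ij}<0$, so $y_i>0$. Now take $k\notin I$ with $k\ne j$, and suppose $y_k\le0$. Then the segment from $x$ to $y$ meets $A_k$. By the choice of $j$, it does so at $y$, and $y=y^k(x)$. So $He_j$ and $He_k$ are parallel, and a nontrivial combination of $e_j$ and $e_k$ is a constant vector. This is impossible when $n\ge3$.

Hence $y_k>0$ for all $k\ne j$. Then $x\in O_j$, and so $j\in I$, a contradiction.

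**Step 4.** Symmetry of $H$ and (13) give $a_ix_j=a_jx_i$. Thus $H=\lambda(u)\,(\operatorname{diag}(x)-xx^{\top})$ for some $\lambda(u)>0$, and
$$\nabla_u\log\frac{m_j(u)}{m_k(u)}=\lambda(u)\,(e_j-e_k).$$
So $\log(m_j/m_k)$ depends only on $u_j-u_k$, and the same is then true of $\lambda$. A function of $u_1-u_2$ alone that is also a function of $u_1-u_3$ alone is constant.

Write $\lambda=1/\gamma$. Then $u_j-u_k-\gamma\log(x_j/x_k)$ is constant for each pair $j,k$. Since $u_j-u_k$ is the derivative of $c$ at $x$ in the direction $e_j-e_k$, the function $c(\mu)-\gamma\sum_i\mu_i\log\mu_i$ is affine on $\Delta^\circ$. The identity extends to $\Delta$ because a lower semicontinuous convex function is continuous along segments from interior points. ∎

### A.7. Proof of Theorem 3(ii)

Let $(u,\nu)$ solve (5) for a Shannon cost. Quality zero satisfies the claim because $\kappa'(0)<\underline\theta$, so assume $\nu\ne\delta_0$. Write $x=m(u)$ and $\mu(q)=m(u+q\theta)$. Posteriors have the logit form of Matějka and McKay (2015):
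$$\mu_i(q)=\frac{x_ie^{q\theta_i/\gamma}}{Z(q)},\qquad\gamma H(u+q\theta)=\operatorname{diag}(\mu(q))-\mu(q)\mu(q)^{\top},$$
where $Z(q)$ is a normalizing constant.

Define $L_{ij}=\int\mu_i(q)\mu_j(q)\,\nu(\mathrm dq)/\mu^0_i$. This is a positive stochastic matrix with stationary distribution $\mu^0$. The equation $\bar H\eta=\mu^0-x$ reads
$$\eta-L\eta=\gamma f,\qquad f_i=1-x_i/\mu^0_i .$$
Since $\mu^0\cdot f=0$, we have $\eta=\gamma\sum_{k\ge0}L^kf$ up to a constant vector.

The ratio $\mu^0_i/x_i=\int e^{q\theta_i/\gamma}Z(q)^{-1}\,\nu(\mathrm dq)$ is strictly increasing in $\theta_i$, and hence so is $f_i$. The matrix $L$ is the composition of two conditional expectations, first given quality and then given the state. Both have monotone likelihood ratios, so $L$ preserves nondecreasing functions of $\theta_i$. Thus $\eta_i$ is a strictly increasing function of $\theta_i$.

The right side of (8) is $1/\gamma$ times the covariance of $\eta$ and $\theta$ under the full-support belief $\mu(r)$. It is therefore positive, and $\kappa'(r)<\theta\cdot\mu(r)$ for every $r\in\operatorname{supp}\nu$. ∎
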